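# One Crossing Is Enough: A Simpler Proof of Consistency under the Perception Tunnel

Claude

*Autonomous unpublished manuscript*

## Abstract

Epstein et al. (2025) model an overconfident large language model (LLM) as seeing only a random slice of its belief in each query. Their main theorem says that empirical quantiles of the reported interval endpoints recover the quantiles of the full belief. We give a simpler proof. The perceived distribution function crosses the full one at a uniformly distributed level, whatever the width of the slice. The theorem follows from this one-line identity and the law of large numbers for coin flips. The same argument gives almost sure convergence and allows the width to change between queries.

## Introduction

Confidence intervals reported by LLMs are often too narrow. Epstein et al. (2025) explain this with the *perception tunnel*: in each query, the model reasons from a slice of mass $\beta$ of its belief $F$. Their Theorem 1 shows that repeated queries recover the central interval of $F$, even when $\beta$ is unknown.

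Their proof finds the distribution of the transformed reports, computes its quantile, appeals implicitly to the consistency of sample quantiles, and transforms back. We show that the distribution of the reports is not needed. It is enough to ask, at a fixed threshold $x$, whether a query overstates or understates the probability $F(x)$. That is decided by a coin with bias $F(x)$.

**Contributions.** (1) A proof of the full theorem whose only probabilistic input is the law of large numbers for coin flips; (2) almost sure convergence in place of convergence in probability; (3) an extension to varying widths and to beliefs with atoms, with a finite-sample bound.

## Method

This section fixes notation and describes the idea.

**Quantiles.** We identify a distribution with its distribution function $G$. For $p\in(0,1)$, put $G^{-1}(p)=\min\{x:G(x)\ge p\}$. Thus $G^{-1}(p)\le x$ exactly when $G(x)\ge p$. The empirical $p$-quantile of $n$ numbers is the $\lceil np\rceil$-th smallest. Appendix A also covers the other usual conventions.

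**Perceived distributions.** For continuous $F$, let $F_{I,I+\beta}$ be $F$ conditioned to lie between its $I$ and $I+\beta$ quantiles. This slice has mass $\beta$, with mass $I$ to its left, so

$$
F_{I,I+\beta}(x)=\operatorname{proj}_{[0,1]}\left(\frac{F(x)-I}{\beta}\right),
\tag{1}
$$

where $\operatorname{proj}_{[0,1]}(y)=\min\{\max\{y,0\},1\}$.

**Crossing level.** A query ignores mass $1-\beta$. Let $V$ be the share of that mass lying to the left of the slice, so that $I=(1-\beta)V$. The line $t\mapsto(t-I)/\beta$ has slope at least one and passes through $(V,V)$. Hence the perceived distribution function lies weakly below $F$ until $F$ reaches level $V$, and weakly above it afterwards. A uniformly placed slice has a uniform crossing level.

## Literature Review

The model, the estimator and the theorem are due to Epstein et al. (2025), and theirs is the only earlier proof we know. Related rules for pooling the intervals of human forecasters were studied by Park and Budescu (2015) and Gaba, Tsetlin, and Winkler (2017). Laraki and Varloot (2021) aggregate distribution functions one threshold at a time, with the aim of strategyproofness.

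Two classical ideas enter our argument. Trapping an empirical quantile by counting observations at two thresholds is the standard method for i.i.d. samples (Serfling 1980, Section 2.3; Hosseini 2010, Theorem 2.5). Comparing distributions through a single crossing is familiar from Karlin and Novikoff (1963). Our addition is that the tunnel's crossing level is uniform, so the count can be made on the crossing levels instead of the reports. The proof of Theorem 1 uses no result from these works.

## Theory of Tunnel Crossing

The hypotheses below are those of Epstein et al. (2025, Theorem 1).

**Theorem 1.** (Consistency of the Pooled Interval) *Let $F$ be a continuous distribution on $\mathbb R$ whose support is a closed interval, possibly unbounded. Fix $\alpha\in(0,1)$ and $\beta\in(0,1]$, and let $I_1,I_2,\dots$ be i.i.d. uniform on $[0,1-\beta]$. Suppose that query $i$ perceives $G_i=F_{I_i,I_i+\beta}$ and reports*

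$$
L_i=G_i^{-1}\left(\tfrac\alpha2\right),\qquad U_i=G_i^{-1}\left(1-\tfrac\alpha2\right).
$$

*Let $\hat L_n$ be the empirical $\frac\alpha2$-quantile of $L_1,\dots,L_n$, and let $\hat U_n$ be the empirical $(1-\frac\alpha2)$-quantile of $U_1,\dots,U_n$. Then*

$$
(\hat L_n,\hat U_n)\longrightarrow\left(F^{-1}\left(\tfrac\alpha2\right),\,F^{-1}\left(1-\tfrac\alpha2\right)\right)
$$

*almost surely, and hence in probability.*

The proof is in Appendix A. It treats both endpoints and all widths together, including perfect perception, $\beta=1$.

The earlier proof is also brief on the page, so the gain lies in what each argument rests on. Table 1 compares them.

| Step | Epstein et al. (2025) | This paper |
|---|---|---|
| Use of the model | Find the law of $F(L_i)$, then compute its quantile | Read off the sign of $F(x)-V_i$ |
| Limit theorem | Consistency of sample quantiles, itself derived from the law of large numbers | Law of large numbers for coin flips |
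| Passage to $F(\hat L_n)$ | Commute $F$ with the empirical quantile | Not needed |
| Return to $\hat L_n$ | Continuity of $F^{-1}$ and the continuous mapping theorem | Not needed |

*Table 1: Ingredients of the two proofs.*

Since the law of the reports never appears, the argument still applies when varying widths make the reports dependent or differently distributed. Appendix A records this extension with a convergence rate.

## Conclusion

Under the perception tunnel, each perceived distribution function crosses the full one at a uniform level. Counting these levels proves that the pooled interval is consistent. The width of the tunnel affects how far a query misjudges $F(x)$, while the crossing level determines the direction. This explains why the estimator needs no knowledge of $\beta$.

## References

Epstein, E. L.; Winnicki, J.; Sornwanee, T.; and Dwaraknath, R. 2025. LLMs are Overconfident: Evaluating Confidence Interval Calibration with FermiEval. arXiv:2510.26995.

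Gaba, A.; Tsetlin, I.; and Winkler, R. L. 2017. Combining Interval Forecasts. *Decision Analysis*, 14(1): 1–20.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58(301): 13–30.

Hosseini, R. 2010. Divergence of Sample Quantiles. arXiv:1005.2781.

Karlin, S.; and Novikoff, A. 1963. Generalized Convex Inequalities. *Pacific Journal of Mathematics*, 13(4): 1251–1279.

Laraki, R.; and Varloot, E. 2021. Level-strategyproof Belief Aggregation Mechanisms. arXiv:2108.04705.

Park, S.; and Budescu, D. V. 2015. Aggregating Multiple Probability Intervals to Improve Calibration. *Judgment and Decision Making*, 10(2): 130–143.

Serfling, R. J. 1980. *Approximation Theorems of Mathematical Statistics*. Wiley.

## A. Proofs and further theory

### Proof of Theorem 1

*Proof.* Write $I_i=(1-\beta)V_i$ with $V_i$ i.i.d. uniform on $[0,1]$. (For $\beta=1$, any such sequence will do.) By (1), $G_i(x)$ is the projection onto $[0,1]$ of

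$$
F(x)+\frac{1-\beta}{\beta}\bigl(F(x)-V_i\bigr).
$$

So $G_i(x)\ge F(x)$ when $V_i\le F(x)$, and $G_i(x)\le F(x)$ otherwise. Let $N_n(x)$ count the $i\le n$ with $V_i\le F(x)$. For fixed $x$, the strong law of large numbers gives $N_n(x)/n\to F(x)$ almost surely.

Fix $p\in(0,1)$ and put $q=F^{-1}(p)$. Let $\hat X_n$ be the empirical $p$-quantile of the reports $G_1^{-1}(p),\dots,G_n^{-1}(p)$.

- If $x>q$, then $F(x)>p$, since otherwise $(q,x)$ would be a gap in the support. Every counted query has $G_i(x)>p$, so it reports at most $x$. Eventually $N_n(x)>np$, and then $\hat X_n\le x$.
- If $x<q$, then $F(x)<p$ by the definition of $q$. Every uncounted query has $G_i(x)<p$, so it reports more than $x$. Eventually $N_n(x)<np$, and then $\hat X_n>x$.

Taking $x=q\pm1/m$ for $m=1,2,\dots$ gives $\hat X_n\to q$ almost surely. The choices $p=\frac\alpha2$ and $p=1-\frac\alpha2$ prove the theorem. ∎

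**Other quantile conventions.** In both cases, $N_n(x)$ eventually differs from $np$ by at least a fixed positive multiple of $n$. The proof therefore covers any estimator lying between two order statistics of ranks $np+o(n)$, including the usual interpolated quantiles.

### Varying Widths and Convergence Rate

**Proposition 1.** (Arbitrary Widths) *Let $F$ be any distribution on $\mathbb R$, let $p\in(0,1)$, and suppose that $F(x)>p$ for all $x>q=F^{-1}(p)$. Let $V_i$ be i.i.d. uniform on $[0,1]$. Let $\beta_i\in(0,1]$ be arbitrary random variables, which may depend on each other and on the whole sequence $(V_j)$. Define $G_i$ by (1) with width $\beta_i$ and $I_i=(1-\beta_i)V_i$, and define $\hat X_n$ as above. Then $\hat X_n\to q$ almost surely. Moreover, for all $n\ge1$ and $\varepsilon>0$,*

$$
\Pr\{|\hat X_n-q|>\varepsilon\}\le 2e^{-2n\delta^2},
\qquad
\delta=\min\{F(q+\varepsilon)-p,\;p-F(q-\varepsilon)\}>0.
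$$

*Proof.* Given (1), the preceding proof used the width only through $(1-\beta)/\beta\ge0$. It used the hypotheses on $F$ only to get $F(x)>p$ for $x>q$. It therefore applies unchanged, and it shows that $|\hat X_n-q|\le\varepsilon$ whenever

$$
N_n(q-\varepsilon)<np<N_n(q+\varepsilon).
\tag{2}
$$

For $N\sim\operatorname{Binomial}(n,t)$, Hoeffding (1963, Theorem 1) bounds each of $\Pr\{N/n\ge t+\delta\}$ and $\Pr\{N/n\le t-\delta\}$ by $e^{-2n\delta^2}$. Since $N_n(x)\sim\operatorname{Binomial}(n,F(x))$, each inequality in (2) fails with probability at most $e^{-2n\delta^2}$. ∎

This matches the classical bound for the empirical quantile of $n$ direct draws from $F$ (Serfling 1980, Theorem 2.3.2).
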